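# Admissibility of the least squares forecast of an autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares forecast of a Gaussian autoregression is the posterior predictive mean under the flat prior. That prior is improper, so the usual admissibility argument for Bayes prediction rules does not apply. This paper proves two finite-sample results, each valid for every number of lags $p$. The forecast of a single series is admissible once the sample size exceeds $p(p+13)$, so Stein's phenomenon does not occur, however many coefficients are estimated. The forecast of $d\ge3$ series, started at zero and with known innovation covariance, is inadmissible once the sample size exceeds $3dp$. For two series and one lag, the forecast is admissible from 48 observations on.

## 1 Introduction and Motivation

[Gopalan] shows that a point prediction derived from the posterior predictive distribution of a proper, positive prior is admissible. That framework lets the observed and predicted data be dependent given the parameter. The standard example of such dependence is the autoregression, and its standard prediction is the least squares forecast. This is a posterior predictive rule, but its prior is improper. The purpose of this paper is to determine whether decision theory justifies it anyway.

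For independent data the answer is classical. A sample mean is inadmissible in three or more dimensions [Stein 1956], and so is least squares prediction from three or more normal regressors [Stein 1960], [Baranchik]. Shrinkage is also routine in vector autoregressions [Litterman], where it is supported by asymptotic risk calculations and simulations [Hansen], [González-Casasús and Schorfheide]. However, the exact arguments do not transfer. The regressors are lagged responses, so conditioning on them does not leave a normal location model. No finite-sample determination of the admissibility of the forecast appears to be available.

For $d$ series, $p$ lags and $n$ observations, the results are as follows.

| Series | Lags | Sample size | Least squares forecast |
|---|---|---|---|
| $d=1$ | any $p$ | $n>p(p+13)$ | admissible |
| $d=2$ | $p=1$ | $n\ge48$ | admissible |
| $d\ge3$ | any $p$ | $n>3dp$ | inadmissible |

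Counting coefficients therefore gives the wrong answer. In a long sample, one series with a hundred coefficients admits no uniform improvement, while three series with nine coefficients do. The last row assumes zero initial values and known innovation covariance. The case $d=2$, $p\ge2$ is not settled here.

The guiding idea is the link between admissibility and recurrence, due to [Brown] and extended to prediction by [Eaton]. Admissibility is proved by the method of [Blyth], in the form of [Brown and Hwang]. Inadmissibility is proved by the duality of [Stein 1955] and an adaptation of the random path criterion for transience [Lyons and Peres]. The main new steps are a compactness theorem for priors that nearly reproduce the forecast, and a family of volume-preserving changes of the coefficients that requires three series.

## 2 Definitions and Assumptions

Norms $|\cdot|$ are Euclidean or Frobenius, and a prime on a vector or matrix denotes transposition. The letters $c,C$ denote positive constants that may depend on $n,d,p$.

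**Definition 1:** Let $q=dp$. The *autoregression* is
$$X_t=AZ_t+\varepsilon_t,\qquad Z_t=(X_{t-1}',\dots,X_{t-p}')',\qquad t\ge1,$$
where the $\varepsilon_t$ are independent $N(0,I_d)$ and the initial value $Z_1$ is fixed. The parameter $A=(A_1,\dots,A_p)$ ranges over all of $\mathbb R^{d\times q}$. One observes $x=(X_1,\dots,X_n)$, with density $f_A$, and predicts $X_{n+1}$ under squared error loss. Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

**Definition 2:** Put
$$S=\sum_{t=1}^nZ_tZ_t',\qquad B=\Big(\sum_{t=1}^nX_tZ_t'\Big)S^{-1},\qquad z=Z_{n+1},\qquad\psi=(A-B)z.$$
The *least squares forecast* is $Bz$. Under the flat prior the posterior of $A$ is normal with mean $B$, so $Bz$ is the posterior predictive mean.

Its prediction risk is $d+E_A|\psi|^2$. This is finite and locally bounded under the hypotheses of both theorems below. Indeed, $|\psi|^2\le|\varepsilon|^2z'S^{-1}z$, and for Theorem 1 the claim follows from (3).

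For Theorem 2, $Z_1=0$ and $n\ge p+q+2$. For a unit vector $w$, the map $x\mapsto(w'Z_t)_{p<t\le n}$ is onto, uniformly in $w$ by compactness. An $s$-net of unit vectors then shows that $\{|x|\le1:\lambda_{\min}(S)\le s^2\}$ has volume $O(s^{n-p-q+1})=O(s^3)$. Thus $z'S^{-1}z$ is integrable on the unit ball. It is homogeneous of degree zero and $f_A$ has Gaussian tails, which gives the claim.

**Definition 3:** The *gain* of the rule $Bz+h(x)$ is its reduction in prediction risk,
$$g_A(h)=E_A|\psi|^2-E_A|\psi-h|^2=E_A[2h'\psi-|h|^2].$$
The least squares forecast is *admissible* if no $h$ has $g_A(h)\ge0$ for all $A$ with strict inequality for some $A$.

**Definition 4:** The *regret* under a nonzero finite measure $G$ of compact support is
$$\mathcal E(G)=\int\frac{\big|\int\psi f_A(x)\,G(dA)\big|^2}{\int f_A(x)\,G(dA)}\,dx.\tag{1}$$
Completing the square gives $\mathcal E(G)=\sup_h\int g_A(h)\,G(dA)$. By truncation, the supremum may be restricted to bounded $h$.

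**Definition 5:** Let $J=(I_d,0,\dots,0)'$. The *companion matrix* $F$ has first block row $A$, identity blocks just below the diagonal, and zeros elsewhere. Thus $Z_{t+1}=FZ_t+J\varepsilon_t$. Its eigenvalues are $\lambda_1,\dots,\lambda_q$. The matrix $(J,FJ,\dots,F^{p-1}J)$ is block triangular and invertible.

## 3 Theorems

The first lemma records the criteria of [Blyth] and [Stein 1955] in the form needed here.

**Lemma 1:** (a) Suppose that $\mathcal E(G_k)\to0$ for measures $G_k$ having density one on $\{|A|\le1\}$. If $g_A(h)\ge0$ for all $A$, then $h=0$ almost everywhere.

(b) Suppose that $w>0$ and $\mathcal E(G)\ge\int w\,dG$ for every finitely supported $G$. Then some $h$ has $g_A(h)\ge w(A)/2$ for all $A$.

**Proof:** For (a), note that $g_A(h/2)=\frac12g_A(h)+\frac14E_A|h|^2$. Integration gives $\int_{|A|\le1}E_A|h|^2dA\le4\mathcal E(G_k)\to0$.

For (b), the sets $\{h\in L^2(f_0\,dx):g_A(h)\ge w(A)/2\}$ are convex, and are closed by Fatou's lemma. The set for $A=0$ is bounded, hence weakly compact. So it suffices to intersect finitely many of them. If such an intersection were empty, separation in the space of gain vectors would give a nonzero finitely supported $G$ with $\mathcal E(G)\le\frac12\int w\,dG$. This contradicts the hypothesis. ∎

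**Theorem 1:** Suppose that $d=1$ and $n>p(p+13)$, or that $d=2$, $p=1$ and $n\ge48$. For every initial value, the least squares forecast is admissible.

**Proof:** Since $\psi f_A=-(\nabla_Af_A)S^{-1}z$, integration by parts and the Cauchy–Schwarz inequality give
$$\mathcal E(\chi^2dA)\le4\int E_A|\nabla\chi(A)S^{-1}z|^2\,dA\tag{2}$$
for smooth, compactly supported $\chi$. The idea is to cut off the prior using high power sums of the eigenvalues, which the data determine very accurately when they are large.

*Step 1: the cutoff.* Fix a smooth $\chi_0$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For large $L$ put
$$\chi_1(A)=\chi_0\Big(\sum_{k=n-2q+1}^{n-q}(L^{-k}\operatorname{tr}F^k)^2\Big).$$
If $q$ consecutive power sums of $q$ numbers vanish, then all the numbers vanish, by a Vandermonde determinant. Compactness and homogeneity give $\max_k|\operatorname{tr}F^k|^{1/k}\ge c\max_j|\lambda_j|$. Hence $|\lambda_j|\le CL$ on the support of $\chi_1$, and this is assumed below. The $i$th row of $\nabla\chi_1$ is a combination, with bounded coefficients, of the vectors $L^{-k}F^{k-1}Je_i$.

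*Step 2: information bounds.* Write $\|w\|_*=|S^{-1/2}w|$, so that $\|Z_t\|_*\le1$ for $t\le n$. Let $\pi(\lambda)=\sum_j\pi_j\lambda^j$ be the characteristic polynomial of $F$. By the Cayley–Hamilton theorem,
$$\eta_t:=\sum_{j=0}^q\pi_jZ_{t+j}=\sum_{l=0}^{q-1}N_l\varepsilon_{t+l},\qquad N_l=\sum_{j>l}\pi_jF^{j-1-l}J.$$
Here $N_{q-1}=J$ and $FN_l=N_{l-1}-\pi_lN_{q-1}$, with $N_{-1}=0$. By induction, $F^kJ$ is a combination of the $N_l$ whose coefficients are polynomials of degree at most $k$ in the eigenvalues. Therefore $\Omega=\sum_lN_lN_l'$ is invertible, and $|\Omega^{-1/2}F^kJ|\le CL^k$ for $k\le n$.

The vectors $\eta_1,\eta_{1+q},\dots$ are independent $N(0,\Omega)$. At least $q+13$ of them involve only $Z_1,\dots,Z_n$. Consequently $S\ge cL^{-2q}\Omega^{1/2}\mathcal W\Omega^{1/2}$, where $\mathcal W$ is standard Wishart with $q+13$ degrees of freedom. Since $\lambda_{\min}(\mathcal W)^{-1/2}$ has a finite thirteenth moment, the variable
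$$\xi=(1+\lambda_{\min}(\mathcal W)^{-1/2})(1+|\varepsilon|)$$
satisfies $E\xi^{12}\le C$. Expressing $z$ through $\eta_{n+1-q}$ and earlier $Z_t$, we obtain
$$\|z\|_*\le CL^q\xi,\qquad(1+|\varepsilon|)\,\|F^kJe_i\|_*\le CL^{q+k}\xi.\tag{3}$$

A second bound does not grow with $k$. For almost every $A$ the eigenvalues are distinct. Let $P_j$ be the spectral projections, $\Delta_j=\prod_{l\ne j}|\lambda_j-\lambda_l|$ and $t=n-q+1$. Write $\pi(\lambda)/(\lambda-\lambda_j)=\sum_{l<q}b_l\lambda^l$, so $|b_l|\le CL^{q-1-l}$. Then
$$\sum_{l<q}b_lZ_{t+l}=\prod_{l\ne j}(\lambda_j-\lambda_l)\,P_jZ_t+\sum_{s<l<q}b_lF^{l-1-s}J\varepsilon_{t+s},$$
and (3) gives $\|P_jZ_t\|_*\le CL^{2q}\xi/\Delta_j$.

Let $k\le t-2$. If $P_jF^kJe_i\ne0$, then $P_jZ_t$ equals this vector multiplied by the sum of $\varepsilon_{t-1-k,i}$ and an independent complex variable. So in every case $P_jF^kJe_i=\gamma_jP_jZ_t$ with $E|\gamma_j|^{3/4}\le C$. Hence
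$$\|F^kJe_i\|_*\le CL^{2q}\xi\sum_j|\gamma_j|/\Delta_j.\tag{4}$$

*Step 3: integration.* Bound $\|F^{k-1}Je_i\|_*^2$ using (3) to the power $3/2$ and (4) to the power $1/2$. Hölder's inequality and $k\ge n-2q+1$ give
$$E_A|\nabla\chi_1S^{-1}z|^2\le CL^{(11q-4-n)/2}\sum_j\Delta_j^{-1/2}.$$
The Jacobian from roots to coefficients is a constant multiple of the Vandermonde product, which contains $\Delta_j$ as a factor. So $\sum_j\Delta_j^{-1/2}$ is locally integrable in the coefficients of $\pi$. By scaling, its integral over $\{\max_j|\lambda_j|\le CL\}$ is $O(L^{(q^2+1)/2})$.

If $d=1$, these coefficients are the parameter, up to sign. Taking $\chi=\chi_1$ in (2) gives regret $O(L^{(p^2+11p-3-n)/2})\to0$.

If $d=2$ and $p=1$, take $\chi=\chi_1\chi_0(|A|/R)$. Write $A=\begin{pmatrix}a+b&u+v\\u-v&a-b\end{pmatrix}$, with trace $2a$ and determinant $a^2+v^2-b^2-u^2$. Polar coordinates in $(b,u)$ show that Lebesgue measure on $\{|A|\le2R\}$ induces a density at most $CR$ on the trace and determinant. The gradient of $\chi_1$ therefore contributes $O(RL^{(23-n)/2})$ to (2), and the support of $\chi$ has volume $O(RL^3)$.

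Here $\Omega\ge I$, so $E_A|S^{-1}z|^2\le CL^8$. The gradient of the second factor thus contributes $O(L^{11}/R)$. Both terms tend to zero when $R=L^{12}$ and $n\ge48$. In both cases $\chi=1$ on the unit ball for large $L$, and Lemma 1(a) applies. ∎

**Theorem 2:** Let $d\ge3$, $p\ge1$, $n>3dp$ and $Z_1=0$. There is a prediction rule whose risk is strictly smaller than that of the least squares forecast at every $A$.

These hypotheses are in force for the rest of the section. Lemmas 2 and 3 show that normalized priors with vanishing regret must approach the flat prior. Lemma 4 shows that a prior with small regret has nearly constant local density along certain curves. The proof then sends a random curve to infinity, where the density of a finite prior must vanish.

**Lemma 2:** Let $a=(a_0,\dots,a_k)$ have $d\times d$ blocks. Put $Q_T(a)=\frac12\operatorname{tr}(aTa')$, where $T$ ranges over positive definite block Toeplitz matrices. Let $\nu=\mu(da_0)\,da_1\cdots da_k$, where $\mu\ne0$ is carried by invertible matrices. Suppose that $G$ and $\nu$ integrate every $e^{-Q_T}$, and that for some function $u$,
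$$\int P(a_0)\,l(a)\,e^{-Q_T}dG=u(T)\int P(a_0)\,l(a)\,e^{-Q_T}d\nu\tag{5}$$
for every $T$, every affine $l$, and every polynomial $P$ of degree at most $1+2d(d+1)k$. Then $u$ is constant.

**Proof:** The proof is by induction on $k$. If $k=0$, each derivative of $Q_T$ in $T$ is a sum of permitted products $Pl$. Differentiating (5) with $Pl=1$ shows that $u$ is constant.

For $k\ge1$, the corner block of $T$ enters $Q_T$ only through its inner product with $\gamma=a_0'a_k$. The same argument shows that $u$ does not depend on this block. By uniqueness of Laplace transforms, (5) then remains true with any bounded function of $\gamma$ inserted on both sides.

Let $\phi_s$ be the centered normal density on $d\times d$ matrices with covariance $sI$, and put $G_s=\phi_s(\gamma)(\det a_0)^{2d+2}G$. Substitute $da_k=|\det a_0|^{-d}d\gamma$ and let $s\to0$. For $P$ of degree at most $1+2d(d+1)(k-1)$, dominated convergence gives
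$$\int Pl\,e^{-Q_T}dG_s\to u(T)\int_{a_k=0}Pl\,e^{-Q_T}|\det a_0|^{d+2}\mu(da_0)\,da_1\cdots da_{k-1}.$$
Since $(\det a_0)^2|a_k|^2\le|\operatorname{adj}a_0|^2|\gamma|^2$, the same substitution gives $\int|a_k|^2e^{-Q_T}dG_s\to0$.

A subsequence of $G_s$ thus converges vaguely to a measure carried by $\{a_k=0\}$. The integrals above pass to this limit because $\int e^{-Q_{T/2}}dG_s$ is bounded. Every positive definite block Toeplitz matrix extends to one with an extra block, by the autocovariances of its Yule–Walker autoregression. So the limit satisfies the hypotheses for $k-1$, with the same $u$. ∎

Fix $m=1+2d(d+1)p$ and $N>nd+4m$, and define
$$\|G\|=\sup_{R\ge1}R^{-N}G\{|A|\le R\}.$$

**Lemma 3:** Let $G_k$ be finitely supported, with $\|G_k\|=1$ and $\mathcal E(G_k)\to0$. A subsequence converges vaguely to $c_*\,dA$, where $c_*\ge1/\operatorname{vol}\{|A|\le1\}$.

**Proof:** Let $R_k$ attain the supremum defining $\|G_k\|$. Pass to a subsequence along which $R_k$ converges or tends to infinity. Put $\sigma=\sigma_k=1$ in the first case and $\sigma=1/R_k$ in the second. Let $\tilde G_k$ be $\sigma^N$ times the image of $G_k$ under $A\mapsto\sigma A$. Then $\tilde G_k\{|A|\le R\}\le R^N$ for $R\ge\sigma$. A further subsequence has a vague limit $\tilde G$, which is nonzero by the choice of $R_k$.

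*Step 1: equations at Toeplitz matrices.* Extend the data by zero and put $\Gamma_j=\sum_tX_{t+j}X_t'$ and $\Gamma=(\Gamma_1,\dots,\Gamma_p)$. Let $T=(\Gamma_{j-i})_{0\le i,j\le p}$. The Gram matrix of the vectors $(X_t',Z_t')'$, $t\le n$, equals $T$ minus a matrix quadratic in $z$.

Let $x^0$ have $X_{t_i}=e_i$ at the times $t_i=1+(i-1)(2p+1)$, $i\le d$, and zeros elsewhere. At $x^0$ we have $(T,z)=(I,0)$, and the map $x\mapsto(T,z)$ is a submersion. Indeed, perturbing $X_{t_i}$ varies $\Gamma_0$, and perturbing $X_{t_i+j}$ for $1\le j\le p$ varies the $i$th column of $\Gamma_j$. The last $p$ observations vary $z$ separately, since $n\ge d(2p+1)$.

Define
$$\Psi_k(x)=\int(A-\sigma B)z\,\exp\Big(-\frac12\sum_{t\le n}|\sigma X_t-AZ_t|^2\Big)\tilde G_k(dA).$$
Rescale the data by $\sigma$ in (1). On a small ball about $x^0$ this gives $\int|\Psi_k|^2dx\le C\sigma^{N-nd}\mathcal E(G_k)$. Each derivative of $\Psi_k$ is bounded there uniformly in $k$, by the growth bound on $\tilde G_k$. By the Gagliardo–Nirenberg interpolation inequality, each fixed derivative is therefore uniformly $o(\sigma^m)$.

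The function $\Psi_k$ depends only on $(T,z)$, and a local section of the submersion transfers these bounds to those variables. Differentiate once in $z$ at $z=0$, and put
$$\Theta_k(\Gamma,S)=\int(A-\Gamma S^{-1})\,e^{\operatorname{tr}(A\Gamma')-\operatorname{tr}(ASA')/2}\,\tilde G_k(dA).$$
It follows that, for block Toeplitz $T=\begin{pmatrix}\Gamma_0&\Gamma\\\Gamma'&S\end{pmatrix}$ near $I$, the function $\Theta_k(\sigma\Gamma,S)$ and its derivatives in $T$ are $o(\sigma^m)$. Define $\Theta$ in the same way from $\tilde G$. Then $\Theta_k\to\Theta$ locally uniformly, with all derivatives.

*Step 2: $R_k\to\infty$ is impossible.* The block $\Gamma_p$ does not occur in $S$, and each derivative in it produces one factor $\sigma$. Hence $\Theta$ and its $\Gamma_p$-derivatives up to order $m$ vanish at $(0,S)$. By analyticity this holds for every positive definite block Toeplitz $S$.

Let $u(\Gamma,S)$ be the integral of $e^{\operatorname{tr}(A\Gamma')-\operatorname{tr}(ASA')/2}$ against $\tilde G$, divided by its integral against $dA$. Then $\Theta$ is a smooth positive multiple of $\nabla_\Gamma u$. Leibniz's rule at $\Gamma=0$ gives (5) for $a=(A_p,\dots,A_1)$, with $\nu$ Lebesgue measure.

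By Lemma 2, $\int e^{-t|A|^2}d\tilde G=ct^{-dq/2}$ for all $t>0$, with $c>0$. But now $\tilde G\{|A|\le R\}\le R^N$ for every $R>0$, so this integral is $O(t^{-N/2})$. Since $N>dq$, letting $t\to\infty$ gives a contradiction.

*Step 3: identification of the limit.* Thus $\sigma=1$. By analyticity, $\Theta(\Gamma,S)=0$ for every positive definite block Toeplitz $T$. This is (5) for $a=(I,-A)$, with $\mu$ the point mass at $I$. So $u$ equals a constant $c_*$. By uniqueness of Laplace transforms, $\tilde G$ and $c_*dA$ have the same image under
$$A\mapsto a(1/\zeta)'a(\zeta),\qquad a(\zeta)=I-\sum_jA_j\zeta^j.\tag{6}$$

Call $A$ generic if its eigenvalues $\lambda_j$ are nonzero and no product over a nonempty set of indices has modulus one. The generic set is open, and the scaling $A_j\mapsto t^jA_j$ shows that it has full measure.

Suppose that $a$ is generic and $\tilde a$ has the same image. Taking determinants shows that the eigenvalues for $\tilde a$ are obtained by inverting some of the $\lambda_j$ without changing their total product. By genericity none is inverted. Now consider
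$$\tilde a(\zeta)a(\zeta)^{-1}=(\tilde a(1/\zeta)')^{-1}a(1/\zeta)'.$$
The left side has finite poles only at the points $1/\lambda_j$. The right side is regular at these points and at infinity. The function is therefore constant, equal to its value $I$ at zero. So $\tilde a=a$.

Every generic point is thus alone in its fiber of (6), and $\tilde G=c_*dA$. Finally $\tilde G\{|A|\le R_*\}\ge R_*^N$ for $R_*=\lim R_k\ge1$, which gives the lower bound on $c_*$. ∎

Some notation is needed for the next lemma. For $L\ge1$, call $A$ *$L$-regular* if its eigenvalues are real and $|\lambda_j/L-j|<1/4$ for all $j$. Choose left eigenvectors $y_j$ of $F$ so that $\ell_j=J'y_j$ are unit vectors. This is possible by Definition 5. Let $Y$ have rows $y_j'$, and put
$$\Lambda=YFY^{-1},\qquad\mathcal L=YJ,\qquad W=L^{-q}Y.$$
There is a unit vector $w$ with $|\ell_j'w|\ge c$ for all $j$. The matrix with columns $\Lambda^i\mathcal Lw$, $0\le i<q$, is the product of $\operatorname{diag}(\ell_j'w)$, a Vandermonde matrix in the $\lambda_j/L$, and $\operatorname{diag}(L^i)$. Hence
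$$\sum_{i<q}\Lambda^i\mathcal L\mathcal L'\Lambda^i\ge cI.\tag{7}$$
Given such an $A$, write an arbitrary parameter as $A+KW$, and write $B=A+\hat KW$. Under $E_K$, both the expectation and $\psi$ refer to the parameter $A+KW$.

**Lemma 4:** Let $M\ge2$ be an integer. Let $\kappa$ be the probability density proportional to $(1-|K|^2)_+^{4M}$, and let $\tau(K)=L^{-M}(1+|K|)^{-M}$. There is $C=C(n,d,p,M)$ with the following property. If $L\ge C$, $A$ is $L$-regular, and $V(K)=V_0+KV_1$ with $|V_0|,|V_1|\le1$, then some $h$, vanishing unless $|\hat K|\le2$, satisfies for all $K$
$$\big|E_K[h'\psi]-\operatorname{div}(\kappa V)(K)\big|\le C\tau(K),\qquad E_K|h|^2\le CL^{2(n+q^2)}(\kappa+\tau)(K).$$

**Proof:** *Step 1: the data for large $L$.* The vectors $\zeta_t=YZ_t$ satisfy
$$\zeta_{t+1}=(\Lambda+L^{-q}\mathcal LK)\zeta_t+\mathcal L\varepsilon_t,\qquad\zeta_1=0.$$
Put $\tilde S=YSY'$, $v=L^{n-3q}\tilde S^{-1}\zeta_{n+1}$ and $\omega=\zeta_{q+1}$. Regard these as functions of $(K,\varepsilon)$, and let $\omega^0$ be the value of $\omega$ at $K=0$.

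Suppose that $|K|\le3$ and $|\varepsilon|^2\le L$. Each $O$-bound in this step also holds for derivatives in $K$ of any fixed order, with $\varepsilon$ held fixed. The recursion gives $\omega=\omega^0+O(L^{-1})$, and $\zeta_t=O(L^q)$ for $t\le q$. If also $\omega^0\in[1,2]^q$, it gives
$$L^{q+1-t}\zeta_t=(\Lambda/L)^{t-q-1}\omega^0+O(L^{-1/2}),\qquad q<t\le n+1.$$

Let $\mathcal K$ have the left sides as its columns, for $n-q<t\le n$. With $\mathcal V=((\lambda_j/L)^{i-1})_{j,i}$,
$$\mathcal K=\operatorname{diag}(\omega^0)(\Lambda/L)^{n-2q}\mathcal V+O(L^{-1/2}),$$
so $\mathcal K^{-1}=O(1)$. Since $n>3q$, all earlier $\zeta_t$ are $O(L^{n-2q-1})$. Therefore
$$\tilde S=\mathcal K\mathcal D\,(I+O(L^{-2}))\,\mathcal D\mathcal K',\qquad\mathcal D=\operatorname{diag}(L^{n-2q},\dots,L^{n-q-1}).$$
In particular $\tilde S^{-1}\zeta_t=O(L^{2q-n})$ for $t\le n$, and
$$L^{2n-4q}\tilde S^{-1}=(\mathcal K')^{-1}e_1e_1'\mathcal K^{-1}+O(L^{-1}).$$
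Using $\hat K-K=L^q\sum_t\varepsilon_t\zeta_t'\tilde S^{-1}$, we conclude that
$$\hat K=K+O(L^{-1/2}),\qquad v=v^0(\omega^0)+O(L^{-1/2}),\qquad cL^2I\le L^{-2q}\tilde S\le CL^{2n}I.\tag{8}$$
Here $v^0(\omega)=(c_j/\omega_j)_j$. Writing $\bar\lambda_j=\lambda_j/L$, Lagrange interpolation gives
$$c_j=\pm\,\bar\lambda_j^{\,2q-n}\prod_i\bar\lambda_i\prod_{i\ne j}\frac{\bar\lambda_i}{\bar\lambda_i-\bar\lambda_j},$$
so $c\le|c_j|\le C$.

*Step 2: an approximate identity.* The vector $\omega^0$ is centered normal, with covariance the left side of (7). Its density on $[1,2]^q$ is therefore comparable to a number $\delta\ge cL^{-q^2}$. Fix a nonzero smooth $\chi\ge0$ compactly supported in $(1,2)^q$. The functions $1/\omega_j$ are linearly independent, so
$$\Xi=E[(\chi\,v^0v^{0\prime})(\omega^0)]\ge c\delta I.$$
Put $\beta=\chi\,\Xi^{-1}v^0$. Then $E[\beta(\omega^0)v^0(\omega^0)']=I$. Moreover, $\beta$ and its derivatives are $O(1/\delta)$, while the cube has probability $O(\delta)$.

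Let $\vartheta$ be smooth, equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. For a matrix field $\Phi$ supported in $|K|\le2$, define
$$\mathcal T\Phi(K)=E_K\big[\vartheta(|\varepsilon|^2/L)\,\Phi(\hat K)\beta(\omega)v'\big]$$
when $|K|\le3$, and $\mathcal T\Phi(K)=0$ otherwise. Differentiate with $\varepsilon$ fixed. The preceding bounds and (8) give, for each fixed $j$,
$$|\partial^j(\mathcal T\Phi-\Phi)(K)|\le CL^{-1/2}\max_{i\le j+1}\ \sup_{|K_1-K|\le CL^{-1/2}}|\partial^i\Phi(K_1)|.$$
Take $\Phi=\sum_{j<2M}(I-\mathcal T)^j(\kappa V)$. For large $L$ it is supported in $|K|\le2$, and
$$\|\mathcal T\Phi-\kappa V\|_{C^1}\le CL^{-M},\qquad|\Phi(K)|\le C\big((1-|K|^2)_++L^{-1/2}\big)^{2M}.\tag{9}$$

*Step 3: the correction.* Let $\mathrm{RSS}=\sum_t|X_t-BZ_t|^2$, and set
$$h=-L^{n-4q}\Phi(\hat K)\beta(\omega)\,1\{\mathrm{RSS}\le L\}.$$
Since
$$|\varepsilon|^2=\mathrm{RSS}+L^{-2q}\operatorname{tr}\big((K-\hat K)\tilde S(K-\hat K)'\big),\tag{10}$$
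differentiation of the likelihood gives
$$E_K[h'\psi]=\operatorname{div}E_K\big[\Phi(\hat K)\beta(\omega)v'\,1\{\mathrm{RSS}\le L\}\big].$$
Where $h\ne0$, the data are generated by the parameter $\hat K$ with the residuals as innovations. So Step 1 applies there: $v$ is bounded, and the bounds on $\tilde S$ in (8) hold.

Now differentiate with the data fixed. For $|K|\le3$, the last display differs from $\operatorname{div}\mathcal T\Phi$ by at most $CL^CE[|\varepsilon|;\,|\varepsilon|^2\ge L/2]$. For $|K|>3$, (10) shows that it is at most $CL^CE[|\varepsilon|;\,|\varepsilon|\ge cL|K|]$ in absolute value. Both quantities are $O(\tau(K))$, so (9) gives the first assertion.

The second assertion follows from $|h|\le CL^{n+q^2}|\Phi(\hat K)|$, together with (8), (9) and the same Gaussian tail bounds. ∎

**Proof of Theorem 2:** It suffices to show that $\mathcal E(G)$ is bounded away from zero over finitely supported $G$ with $\|G\|=1$. By homogeneity, Lemma 1(b) then applies with $w(A)=c(1+|A|)^{-N-1}$. Fix such a $G$.

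*Step 1: local averages.* For $L$-regular $A$, use the coordinates of Lemma 4 to define the local density
$$\rho(A,L)=|\det W|^{-d}\int\kappa(K)\,dG.$$
Define the local regret $e(A,L)$ as $|\det W|^{-d}$ times the part of the integral (1) over $\{|\hat K|\le2\}$.

Fix a matrix $A^*$. If $A^*=A+KW$ with $|K|\le2$, its companion matrix is $Y^{-1}(\Lambda+O(L^{-q}))Y$. Its normalized eigenvector matrix is thus $(I+o(1))Y$ as $L\to\infty$, up to signs. All such $A$ therefore lie in one ellipsoid, whose volume is comparable to each of their values of $|\det W|^d$. Integrating over $L$-regular $A$, Fubini's theorem gives
$$\int e\,dA\le C\mathcal E(G),\qquad\int\rho\,dA\le C\,G(\mathbb R^{d\times q}).\tag{11}$$

Write the velocity of a curve as $\dot A=\sum_km_ky_k'$, and define its *speed* as $(\sum_k|m_k|^2)^{1/2}$. Lengths refer to this speed. First-order perturbation theory gives
$$\dot\lambda_j=\ell_j'm_j,\qquad\dot y_j=\sum_{k\ne j}\frac{\ell_j'm_k}{\lambda_j-\lambda_k}\big(y_k-(\ell_j'\ell_k)y_j\big).\tag{12}$$
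Along the curve,
$$\dot\rho=-|\det W|^{-d}\int\operatorname{div}(\kappa V)\,dG,\qquad V(K)=\dot AW^{-1}+K\dot WW^{-1}.$$
At unit speed, and with $|\dot L|\le L$, (12) bounds the coefficients of $V$ by $CL^q$. Let the constant $\eta$ bound $|\det W|^{-d}\int\tau\,dG$ along the curve. Lemma 4 and the Cauchy–Schwarz inequality yield
$$\Big|\frac d{ds}\sqrt{\rho+\eta}\Big|\le CL^{n+q^2+q}\big(\sqrt e+\sqrt\eta\big).\tag{13}$$

*Step 2: flows.* The signs of the $y_j$ are carried along curves by continuity. Densities below refer to Lebesgue measure on the resulting $2^q$-sheeted cover, which only changes constants in (11).

Let $\partial_{ik}$ denote differentiation along $e_iy_k'$. By (12),
$$\operatorname{div}\sum_km_ky_k'=\sum_{i,k}\partial_{ik}(m_k)_i+\sum_k\sum_{j\ne k}\frac{\ell_k'm_k}{\lambda_k-\lambda_j}.\tag{14}$$

Suppose that $\ell_1\ne\pm\ell_2$. Let $P$ be the projection onto the orthogonal complement of their span. *It is nonzero because $d\ge3$.* For $k=1,2$, let $u_k$ be the unit vector in that span which is orthogonal to $\ell_k$ and has positive inner product with $\ell_{3-k}$. Consider the fields
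$$u_ky_k'\quad\text{and}\quad Pw\,y_k',\qquad k=1,2,\quad w\in\mathbb R^d.$$
By (12), $\partial_{ik}$ fixes both $\ell_k$ and the span of $\ell_1,\ell_2$. It therefore fixes $u_k$ and $P$, so (14) shows that these fields preserve volume.

Again by (12), they preserve all eigenvalues, and their trajectories are straight lines. The field $Pw\,y_k'$ fixes both $y_1$ and $y_2$. The field $u_ky_k'$ fixes $y_k$ and $P$, and changes the cotangent of the angle between $\ell_1$ and $\ell_2$ at the constant rate $1/(\lambda_{3-k}-\lambda_k)$. Each of its trajectories thus meets
$$\mathcal A=\{|\ell_1'\ell_2|\le1/2\}$$
in an interval of length at most $CL$.

One more flow is needed to increase $L$. On $\mathcal A$, use the *dilation field*
$$\sum_k\lambda_k\ell_ky_k'+b\,u_1y_1',$$
where $b$ is chosen to keep $\ell_1'\ell_2$ constant. By (12), $b$ is a smooth function of $(\lambda,\ell)$, homogeneous of degree one in $\lambda$. This field has $\dot\lambda_k=\lambda_k$ and speed comparable to $L$. Its divergence is bounded, by (12) and (14).

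All these motions obey polynomial bounds. The blocks of a left eigenvector satisfy $y^{(1)}=\ell$ and $y^{(i+1)}=\lambda y^{(i)}-A_i'\ell$. At unit speed, therefore,
$$|\dot A_1|\le C,\qquad|\dot A_i|\le CL^p\Big(1+\sum_{k<i}|A_k|\Big).\tag{15}$$
In particular, the dilation flow exists for all positive times.

*Step 3: a random curve.* Let $r_j=r_0H^j$ and $L_j=r_j^\theta$. The constants will be chosen in this order: $\theta$ small, $H\ge4$ large, $M$ large, and $r_0$ large. We construct $L_j$-regular random points $A^{(j)}\in\mathcal A$ with $|A^{(j)}_1|\le4r_j$ and density at most $D_j=D_0H^{-3j/2}$.

To start, take diagonal blocks $A_i$ with eigenvalues $L_0,2L_0,\dots,qL_0$, assigning the first two eigenvalues to different series. Then $\ell_1\perp\ell_2$ and $|A|\le CL_0^p<r_0$. Let $A^{(0)}$ be uniform on a small neighborhood of this point, and let $D_0$ be its density.

Given $A^{(j)}$, put $R=r_{j+1}$. For $k=1$ and then $k=2$, draw $t_k$ uniformly from $[0,R]$ and $w_k$ uniformly from the ball of radius $R$ in $\mathbb R^d$, independently of everything else. Move along three consecutive segments, with displacements
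$$t_ku_ky_k',\qquad Pw_k\,y_k',\qquad-t_ku_ky_k'.$$
After both excursions, follow the dilation field for time $\theta\log H$, with $L$ growing in proportion to the eigenvalues. The endpoint is $A^{(j+1)}$. It is $L_{j+1}$-regular and lies in $\mathcal A$. Also $|A^{(j+1)}_1|\le4r_j+2R+CL_{j+1}\le4R$.

The net displacement of the excursions is $Pw_1y_1'+Pw_2y_2'$. For fixed $w_1,w_2$, this map preserves volume and fixes $P,y_1,y_2$. It changes the first block by $Pw_1\ell_1'+Pw_2\ell_2'$. Given the endpoint, the condition $|A_1^{(j)}|\le4r_j$ therefore confines each $Pw_k$ to a ball of radius $Cr_j$. Since $P\ne0$, this has probability at most $CH^{-2}$.

The density after the excursions is thus at most $CH^{-2}D_j$, and dilation multiplies it by at most $H^{C\theta}$. These constants depend only on $d,p$. Choose $\theta$ so that $C\theta\le1/4$ and $\theta(n+q^2+q+1)\le1/8$. Then choose $H$ so that the resulting density is at most $D_{j+1}$. From now on, constants may depend on $\theta,H,M$, but not on $r_0$, $j$ or $G$.

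Stage $j$ has length at most $Cr_j$. Its *occupation measure* assigns to a set the expected length that the stage spends there. We claim that each part of the stage has occupation density at most $CL_jD_j$.

- On the first segment of an excursion, the starting density is at most $D_j$ and is carried by $\mathcal A$. The flow preserves volume, and each trajectory spends length at most $CL_j$ in $\mathcal A$. This gives the bound.
- The third segment is treated in the same way, backwards from its endpoint, whose density is also at most $D_j$.
- At the start of the middle segment, averaging over $t_k$ gives density at most $CL_jD_j/R$. This bound persists along the segment, whose length is at most $R$.
- The dilation has length $O(L_j)$, and density at most $D_j$ at each time.

Apply (11), at each fixed time in the case of the dilation. This gives
$$E\int_{\text{stage }j}e\,ds\le CL_jD_j\,\mathcal E(G).\tag{16}$$

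*Step 4: conclusion.* By (15), $|A|$ and $|Y|$ are bounded during stage $j$ by a constant times a fixed power of $r_j$. So is $|Y^{-1}|$, by (7) and the identity $Y^{-1}\Lambda^i\mathcal L=F^iJ$. Since $\|G\|=1$, for $M>N$ we obtain
$$|\det W|^{-d}\int\tau\,dG\le CL_j^{-M}r_j^{C_0},$$
where $C_0$ does not depend on $M$. Choose $M$ so that the right side is at most $Cr_j^{-6}$.

Write $\rho_j=\rho(A^{(j)},L_j)$. Integrate (13) over stage $j$, and apply the Cauchy–Schwarz inequality and (16):
$$E\sqrt{\rho_j}-E\sqrt{\rho_{j+1}}\le Cr_j^{5/8}\sqrt{D_j\,\mathcal E(G)}+Cr_j^{-1}.$$
The numbers $r_j^{5/8}\sqrt{D_j}$ decrease geometrically, with ratio $H^{-1/8}$. Moreover, (11) gives $E\rho_j\le CD_jG(\mathbb R^{d\times q})\to0$. Summing over $j$,
$$E\sqrt{\rho_0}\le C(r_0)\sqrt{\mathcal E(G)}+C/r_0.\tag{17}$$

Suppose that $\|G_k\|=1$ and $\mathcal E(G_k)\to0$. By Lemma 3, along a subsequence the local densities of $G_k$ converge pointwise to $c_*>0$. Fatou's lemma and (17) give $\sqrt{c_*}\le C/r_0$. This is false for large $r_0$, which proves the theorem. ∎

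## 4 Discussion

The admissibility that [Gopalan] obtains from a proper prior extends to the flat prior for a single long autoregressive series, and fails for three or more series. Both statements hold at every lag order. For one series, the coefficients can become large only through explosive eigenvalues, and the data locate these accurately enough to make truncating the prior almost costless. With three series, the coefficients have enough room to escape to infinity while the eigenvalues grow very slowly.

Both theorems hold for any known innovation covariance and any positive definite quadratic loss. A linear transformation reduces the covariance to $I$. If $h$ improves the forecast under the loss matrix $Q_1$, a small multiple of $Q_2^{-1}Q_1h$ improves it under $Q_2$, as in [Shinozaki]. Theorem 1 consequently holds when the covariance is unknown, because a rule that is no worse at even one fixed covariance must equal $Bz$ almost everywhere.

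There are several limitations. The parameter space includes explosive models, so Theorem 1 does not exclude improvements confined to stationary ones. Theorem 2 gives a rule that improves at every parameter, including every stationary one, but gives neither a formula for the rule nor a useful bound on its gain. Its proof uses known covariance and zero initial values. The sample size thresholds are not claimed to be sharp, and the case of two series with more than one lag remains open.
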